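# Nearest neighbor complexes on unbounded supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor complexes, such as the cover behind UMAP and the continuous $k$-NN construction of Berry and Sauer, give every sample point its own scale. Does this remove the spurious homology that outliers create at a fixed scale? We answer this question for all log-concave densities, and for manifolds observed with small unbounded log-concave noise.

The union of the $k$-NN balls has the correct homotopy type once $k$ exceeds $\sqrt n$ by a polylogarithmic factor, and the exponent $1/2$ is optimal. For the continuous $k$-NN complex with parameter $\theta\le 1/4$, the threshold is $n^{1-\Theta(\theta)}$. After a simple pruning step, order $\log n$ neighbors suffice to recover the homology. For log-concave distributions, and for heavy-tailed ones such as the Cauchy, this last bound does not depend on the dimension.

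## 1 Introduction

We study what the $k$-nearest neighbor ($k$-NN) balls of a sample reveal about the shape of the underlying distribution. The classical estimator of shape is a union of balls of one common radius. It works when the support is compact and the density is bounded below. When the support is unbounded, outliers can create components and cycles that do not disappear as the sample grows. Adler et al. (2014) named this effect *crackle*.

A widely used alternative scales each ball by the distance to the $k$th nearest neighbor. UMAP is motivated by the nerve of this cover (McInnes et al., 2018). Berry and Sauer (2019) use the same scales in their continuous $k$-NN (CkNN) graph, and conjecture that its clique complex has the correct homology for large samples. To our knowledge, it has been open whether such complexes are correct in the presence of tails, and how large $k$ must then be.

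Our first contribution settles this question for log-concave densities, and for compact manifolds with small additive noise such as Gaussian or Laplace noise. The nerve of the $k$-NN balls has exactly the right homotopy type when $k\ge\sqrt n\,\mathrm{polylog}(n)$. No point is discarded, and the noise level need not be known. We also prove the conclusion of the Berry–Sauer conjecture in both models, for suitable parameters. A matching lower bound shows that the $k$-NN balls can have polynomially many false cycles when $k\le n^{1/2-\zeta}$.

Our second contribution shows that pruning removes this polynomial cost. We keep only those homology classes of the ordinary $k$-NN graph's clique complex that survive when all radii are multiplied by an absolute constant. This gives the correct homology for $k$ of order $\log n$.

Both upper bounds come from convexity. For a log-concave density $f$, halving a ball centered at $y$ multiplies its mass by at least $2^{-d}\sqrt{f(y)/\sup f}$. On the convex hull of the sample, $f/\sup f$ is at least about $1/n$, which explains the threshold $\sqrt n$. The pruning guarantee uses the convexity of the population $k$-NN radius, whose proximal map contracts all false cycles at once.

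### 1.1 Related work

Niyogi et al. (2008) recover the homotopy type of a compact manifold from balls of one radius. Kim et al. (2020) allow unequal radii under a covering condition, and Hickok (2021) studies complexes scaled by the density. Wegmann (2026) examines the mathematical framework of UMAP.

Crackle was analyzed by Adler et al. (2014) and Owada and Adler (2017). De Kergorlay (2021) showed that well-chosen variable radii remove it for a class of light-tailed densities. Our results concern the empirical $k$-NN radii, hold uniformly over all log-concave densities, and allow a target with nontrivial topology.

Other estimators handle unbounded noise by cleaning or deconvolving the sample (Niyogi et al., 2011; Balakrishnan et al., 2012), or by thresholding a function estimated from it (Chazal et al., 2011; Bobrowski et al., 2017). They tolerate more noise than we do, but they need a scale or level suited to the distribution. They do not address the correctness of the $k$-NN complexes themselves.

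We use several known techniques. Local convex hulls appear in Attali et al. (2013) and Divol (2021). Jung's theorem is applied to clique complexes by Attali et al. (2013) and Majhi (2024). Reading homology from the inclusion of one complex in a larger one is standard in persistence (Chazal and Oudot, 2008). Kpotufe and von Luxburg (2011) prune false components of $k$-NN graphs in this way, by consulting a lower density level. Our rule enlarges the radii and applies in every degree.

## 2 Preliminaries

Let $\mathbf X=\{X_1,\dots,X_n\}$ be an i.i.d. sample from an atomless distribution $\mu$ on $\mathbb R^d$. Let $1\le k<n$ and $L=\ln n$. We write $B(x,s)$ and $\bar B(x,s)$ for open and closed balls, and $\simeq$ for homotopy and homotopy equivalence. Homology $H_*$ is taken over any field.

**Definition 1 ($k$-NN radius).** For $y\in\mathbb R^d$, let $r(y)$ be the least $s$ such that $\bar B(y,s)$ contains $k+1$ sample points. Put $r_i=r(X_i)$.

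Thus $r_i$ is the distance from $X_i$ to its $k$th nearest neighbor. The function $r$ is positive and 1-Lipschitz.

**Definition 2 (Ball complex).** For $\theta>0$, let $U_\theta=\bigcup_i B(X_i,\theta r_i)$. Let $\mathcal N_\theta$ be the nerve of these balls: its simplices are the sets of balls with a common point.

By the nerve theorem, $\mathcal N_\theta\simeq U_\theta$. The induced isomorphisms in homology commute with the inclusions obtained by increasing $\theta$ (Chazal and Oudot, 2008).

**Definition 3 ($\theta$-graphs).** A graph $G$ on $\mathbf X$ is a $\theta$-graph if it joins every pair with $\|X_i-X_j\|<\theta\min(r_i,r_j)$, and no pair with $\|X_i-X_j\|>\theta\max(r_i,r_j)$. The largest $\theta$-graph is denoted $G_\theta$. The clique complex of $G$ is denoted $\mathrm{Cl}(G)$.

The ordinary $k$-NN graph is $G_1$. The CkNN graph, whose edges are the pairs with $\|X_i-X_j\|<\theta\sqrt{r_ir_j}$, is a $\theta$-graph.

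## 3 Algorithm

The unpruned estimators are $\mathcal N_\theta$ and $\mathrm{Cl}(G)$ for a $\theta$-graph $G$.

### Pruning

A false cycle can arise when the large ball of an outlier touches the other balls in two places. The gap it encloses should be comparable to that ball, so enlarging every radius by a constant factor should close it.

> **Algorithm 1 (Pruned homology).**
> 1. Build $G_1$ and $G_{26}$.
> 2. In each degree $j$, return the image of $H_j(\mathrm{Cl}(G_1))\to H_j(\mathrm{Cl}(G_{26}))$.

For fixed $j$ this takes polynomial time. We have not optimized the constant $26$.

## 4 Results Overview

We consider two models, each with a target space $M$.

- **(A) Log-concave data.** The distribution $\mu$ has a log-concave density $f$ on $\mathbb R^d$. Its support is convex, so we take $M=\{0\}$.
- **(B) Noisy manifold.** We observe $X_i=Z_i+\sigma\xi_i$ with $\sigma\ge0$. Here $Z_i$ lies on a smooth compact submanifold $M$ without boundary, of dimension $m\ge1$, and has a density bounded away from $0$ and $\infty$. The noise $\xi_i$ is independent of $Z_i$ and has density $e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex and grows at most polynomially.

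Positive constants $c,C$ may change from line to line. They depend on $d$ and on parameters declared fixed, and under (B) also on $M$, $V$ and the law of $Z_i$. They never depend on $n$, $k$, $\sigma$, or the density in (A). *With high probability* means with probability at least $1-C/L$, so we may assume that $n$ is large. Under (B), the upper bounds assume, for a sufficiently large $C$, that

$$\sigma\le L^{-C}\qquad\text{and}\qquad k\le n/C. \tag{1}$$

The noise may thus be much larger or much smaller than the typical $k$-NN radius.

**Theorem 1 (Recovery).** *Assume (A) or (B), and fix $\theta>0$. The following hold with high probability.*

*(a) If $k\ge n^{1/(1+\theta)}L^{d+2}$, then $\mathcal N_\theta\simeq M$.*

*(b) If $\theta\le1/4$ and $k\ge n^{1-\theta/100}L^{d+2}$, then $\mathrm{Cl}(G)\simeq M$ for every $\theta$-graph $G$.*

The parameters can therefore be set without any knowledge of the distribution.

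**Corollary 1 (Consistency).** *Assume (A), or (B) with $\sigma\le L^{-C}$. With probability tending to one, both of the following are homotopy equivalent to $M$: the complex $\mathcal N_1$ with $k=\lceil n^{2/3}\rceil$, and the CkNN clique complex with $\theta=1/4$ and $k=\lceil n/L\rceil$.*

The next theorem shows that the exponent $1/2$ for the usual $k$-NN balls is exact. It also shows that the exponent in Theorem 1(b) must have the form $1-\Theta(\theta)$.

**Theorem 2 (Lower bounds).** *Fix $\zeta\in(0,1/2)$ and $\theta\in(0,1/4]$, and let $d=3$. In each of the models (A) and (B), and for each $n$ and $k\ge L$ in the ranges below, there is a distribution for which the following holds with high probability.*

*(a) If $k\le n^{1/2-\zeta}$, then $\dim H_1(\mathcal N_1)\ge n^{\zeta/2}$.*

*(b) If $k\le n^{1/(1+2\theta)-\zeta}$, then every $\theta$-graph has at least $n^{\zeta/2}$ isolated vertices.*

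*Under (B), $M$ is a fixed closed curve, $V$ depends only on $\zeta$, and $\sigma\le n^{-\zeta/2}$.*

These are thresholds for guarantees that are uniform over the density in (A), or over the noise level in (B). A particular distribution may need fewer neighbors. We do not determine the threshold for unpruned clique complexes with $\theta>1/4$.

Pruning also handles heavy tails. A measure is *convex* if $\mu((1-t)E+tE')\ge\min(\mu(E),\mu(E'))$ for all compact $E,E'$ and all $t\in(0,1)$. By Borell (1975), this holds when $\mu$ has a density $f$ with $f^{-1/d}$ convex. Examples include all log-concave densities and all multivariate Student and Cauchy densities.

**Theorem 3 (Pruning guarantees).**

*(a) Let $\mu$ be a convex measure with a density, in any dimension. If $k\ge6\ln(3n/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns the homology of a point.*

*(b) Assume (B). If $k\ge CL$, then with high probability Algorithm 1 returns groups isomorphic to $H_*(M)$.*

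## 5 Analysis

Theorem 1 follows from Lemmas 4, 5 and 6. Theorem 2 is proved in Section 5.3, and Theorem 3 is derived from Lemma 7.

We start with a standard consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

**Lemma 1.** *There is $C_0=C_0(d)$ such that, for any $\mu$, with probability at least $1-1/n$ every open or closed ball $B$ satisfies*
$$\tfrac12n\mu(B)-C_0L\le|\mathbf X\cap B|\le2n\mu(B)+C_0L.$$

On this event, if $k\ge2C_0L$, then for all points $y$ and balls $B$,

$$\mu(\bar B(y,r(y)))\ge\frac{k}{4n},\qquad\quad \mu(B)\ge\frac{4C_0L}{n}\ \Longrightarrow\ \mathbf X\cap B\ne\emptyset. \tag{2}$$

We also fix a scale $R$ such that

$$\operatorname{dist}(X_i,M)<R,\qquad r_i<R,\qquad \operatorname{dist}(p,\mathbf X)<R\qquad\text{for all } i \text{ and all } p\in M. \tag{3}$$

When $M=\{0\}$, any sufficiently large $R$ will do.

Under (B), put $h=(k/n)^{1/m}$. A ball of small radius $s$ centered on $M$ has probability between $cs^m$ and $Cs^m$ under the law of $Z_i$. By Lemma 1 applied to the $Z_i$, each $p\in M$ has more than $k$ of them within distance $Ch$. Log-concave densities have exponential tails, so $\max_i\|\xi_i\|\le CL$ with probability at least $1-1/n$. On these events, (3) holds with
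$$R=C(h+\sigma L).$$

Let $\pi$ be the nearest-point projection onto $M$. It is defined and continuous within some distance $\tau>0$ of $M$, with $\tau=\infty$ when $M$ is a point. By (1), every constant multiple of $R$ used below is smaller than $\tau$. In particular, if $e:M\to\mathbb R^d$ is continuous and moves points by $O(R)$, then $\pi e\simeq\mathrm{id}_M$. To see this, apply $\pi$ to the straight-line homotopy.

### 5.1 Filling Convex Hulls

We show that the sample is dense, relative to $r$, in the convex hull of any nearby sample points. The argument rests on two elementary properties of log-concave functions.

**Lemma 2.** *Let $f$ be log-concave on $\mathbb R^d$ with $F=\sup f\in(0,\infty)$, and let $\nu$ be the measure with density $f$.*

*(a) For all $y$, $s>0$ and $\epsilon\in(0,1)$,*
$$\nu(B(y,\epsilon s))\ge\epsilon^d\,(f(y)/F)^{1-\epsilon}\,\nu(B(y,s)).$$

*(b) If $\nu$ is a probability measure, then $\nu\{f\le F/(nL^{d+1})\}\le C/(nL)$.*

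*Proof.* By log-concavity,
$$f((1-\epsilon)y+\epsilon z)\ge f(y)^{1-\epsilon}f(z)^\epsilon\ge(f(y)/F)^{1-\epsilon}f(z).$$
Integrating over $z\in B(y,s)$ gives (a).

Now integrate the first inequality over $z\in\mathbb R^d$ and take the supremum over $y$. This gives $F^{1-\epsilon}\int f^\epsilon\le\epsilon^{-d}$, so
$$\nu\{f\le Fe^{-u}\}\le(Fe^{-u})^{1-\epsilon}\int f^\epsilon\le\epsilon^{-d}e^{-(1-\epsilon)u}.$$
Take $u=\ln(nL^{d+1})$ and $\epsilon=1/u$. ∎

Under (B) with $\sigma>0$, the density $f$ of $\mu$ need not be log-concave, but it is locally comparable to a log-concave function. Let $T_p$ be the affine tangent space at $p\in M$, let $\varphi_\sigma$ be the density of $\sigma\xi_i$, and define
$$f_p(x)=\int_{T_p}\varphi_\sigma(x-z)\,dz,\qquad F_p=\sup f_p.$$
The function $f_p$ is log-concave (Prékopa, 1973). The next lemma is proved in the appendix.

**Lemma 3 (Flattening).** *Assume (B) with $\sigma>0$. For all $p\in M$,*
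$$c\sigma^{m-d}\le f_p(p)\le F_p\le C\sigma^{m-d},\qquad\text{and}\qquad cf_p\le f\le Cf_p\ \text{ on }B(p,\sigma L^3).$$

For $A\ge1$, let $S_A$ be the union of the convex hulls of all subsets of $\mathbf X$ of diameter at most $AR$. We say that $\mathbf X$ is *$\epsilon$-dense* in a set if every point $y$ of that set has $\operatorname{dist}(y,\mathbf X)<\epsilon\,r(y)$.

**Lemma 4 (Filling).** *Assume (A) or (B), and fix $\epsilon\in(0,1)$ and $A\ge1$. If $k\ge n^{1-\epsilon}L^{d+2}$, then with high probability $\mathbf X$ is $\epsilon$-dense in $S_A$. Under (B) with $\sigma<h/L^2$, it suffices that $k\ge CL$.*

*Proof. Model (A).* By Lemma 2(b), with high probability $f(X_i)\ge F/(nL^{d+1})$ for every $i$. By log-concavity the same bound holds at every $y\in\operatorname{conv}\mathbf X$. Lemma 2(a) and (2) then give

$$\mu(B(y,\epsilon r(y)))\ge c\,(nL^{d+1})^{\epsilon-1}\,\frac kn\ge\frac{4C_0L}{n}. \tag{4}$$

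So this ball contains a sample point.

*Model (B) with $\sigma\ge h/L^2$.* Here $R\le C\sigma L^2$, so Lemma 3 applies within any constant multiple of $R$ from $p$.

Condition on $Z_i$. The component of $\sigma\xi_i$ normal to $M$ at $Z_i$ has a log-concave density with supremum $F_{Z_i}$. The value of that density at the realized component is $f_{Z_i}(X_i)$. By Lemmas 2(b) and 3, with high probability
$$f(X_i)\ge c\,\sigma^{m-d}/(nL^{d+1})\qquad\text{for all } i.$$

Let $y\in\operatorname{conv}Y$, where $Y\subset\mathbf X$ has diameter at most $AR$. Choose $p\in M$ within $R$ of a point of $Y$. By Lemma 3, $f_p\ge cF_p/(nL^{d+1})$ on $Y$, and hence at $y$. Since $r(y)\le(A+1)R$, the densities $f$ and $f_p$ are comparable on $B(y,r(y))$. Applying Lemma 2(a) to $f_p$ gives (4) again.

*Model (B) with $\sigma<h/L^2$.* Here $R\le Ch$ and $\|X_i-Z_i\|\le Ch/L$. Lemma 1 for the $Z_i$ has two consequences. First, every ball of radius $2ch$ contains at most $k$ of the $Z_i$ if $c$ is small, so $r\ge ch$ everywhere. Second, every point of $M$ is within $C(L/n)^{1/m}$ of some $Z_i$.

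A point $y\in S_A$ is within $Ch/L$ of a convex combination of points of $M$ at mutual distances $O(h)$. At this scale $M$ and its tangent space are within $O(h^2)$ of each other, so that combination is within $Ch^2$ of $M$. Therefore
$$\operatorname{dist}(y,\mathbf X)\le Ch\left(L^{-1}+h+(L/k)^{1/m}\right).$$
This is less than $\epsilon ch$ once $k/L$ and $n/k$ exceed a large enough constant. ∎

### 5.2 Recovering the Homotopy Type

The next two lemmas are deterministic, given (3). We first note that

$$\operatorname{dist}(y,\mathbf X)<\frac{\theta}{1+\theta}\,r(y)\quad\Longrightarrow\quad y\in U_\theta. \tag{5}$$

Indeed, if the nearest sample point $X_i$ is at distance $s$, then $r(y)\le r_i+s$, and so $s<\theta r_i$.

**Lemma 5 (Balls).** *If $\mathbf X$ is $\frac{\theta}{1+\theta}$-dense in $S=S_{2\theta+4}$, then $\pi:U_\theta\to M$ is a homotopy equivalence.*

*Proof.* By (5), $S\subset U_\theta$. For $p\in M$, let $e(p)$ be the average of the $X_i$ with weights proportional to $(R-\|p-X_i\|)_+$. This is a continuous map $M\to S$ that moves points by less than $R$, so $\pi e\simeq\mathrm{id}_M$.

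For $y\in U_\theta$, let $b(y)=\sum_iw_iX_i$, where the weights sum to one and are proportional to $(\theta r_i-\|y-X_i\|)_+$. Any $z$ on the segment from $y$ to $b(y)$ satisfies
$$\sum_iw_i\|z-X_i\|^2=\|z-b(y)\|^2+\sum_iw_i\|b(y)-X_i\|^2\le\sum_iw_i\|y-X_i\|^2<\sum_iw_i\theta^2r_i^2.$$
Hence $z\in U_\theta$, and so $\mathrm{id}\simeq b$ in $U_\theta$.

Both $b(y)$ and $e(\pi(y))$ are convex combinations of sample points within $(\theta+2)R$ of $y$. The segment between them therefore lies in $S$, which gives $b\simeq e\pi$ in $U_\theta$. ∎

For cliques we use two classical facts. By Jung's theorem, a finite set of diameter $\Delta$ lies in a closed ball of radius $\Delta/\sqrt2$ centered in its convex hull. The carrier lemma (Björner, 1995, Lemma 10.1) concerns an inclusion-preserving assignment of contractible subspaces $\Phi(Y)$ to the simplices $Y$ of a complex. It says that any two maps that send each $Y$ into $\Phi(Y)$ are homotopic.

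**Lemma 6 (Cliques).** *Let $\theta\le1/4$ and $\epsilon=\theta/100$. If $\mathbf X$ is $\epsilon$-dense in $S=S_{2\theta+4}$, then $\mathrm{Cl}(G)\simeq M$ for every $\theta$-graph $G$.*

*Proof.* For $y\in S$, let $I(y)=\mathbf X\cap B(y,\epsilon r(y))$. This set is nonempty. Its points have radii above $(1-\epsilon)r(y)$ and mutual distances below $2\epsilon r(y)$, so it is a clique. Barycentric weights proportional to $(\epsilon r(y)-\|y-X_i\|)_+$ thus define a continuous map $J:S\to\mathrm{Cl}(G)$. Let $b:\mathrm{Cl}(G)\to S$ send each vertex to its position and be affine on simplices.

We claim that $Jb\simeq\mathrm{id}$. For a clique $Y$, let $\Phi(Y)$ be the subcomplex induced on $\bigcup_{y\in\operatorname{conv}Y}I(y)$. This assignment preserves inclusion, and both $Jb$ and the identity send $Y$ into $\Phi(Y)$. It suffices to show that $\Phi(Y)$ is a cone.

Let $r^*$ be the largest radius in $Y$. Then $\operatorname{diam}Y\le\theta r^*$, so $\frac34r^*\le r\le\frac54r^*$ on $\operatorname{conv}Y$. Let $y_0$ be the center given by Jung's theorem, and pick $x_0\in I(y_0)$. Every other vertex $x$ of $\Phi(Y)$ satisfies
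$$\|x-x_0\|\le\frac{\theta r^*}{\sqrt2}+\frac52\epsilon r^*<0.74\,\theta r^*,\qquad \min(r(x),r(x_0))\ge\tfrac34(1-\epsilon)r^*>0.74\,r^*.$$
So $x$ is adjacent to $x_0$, which proves the claim.

Take $e$ from the proof of Lemma 5, and consider $\pi b:\mathrm{Cl}(G)\to M$ and $Je:M\to\mathrm{Cl}(G)$. The map $bJe$ moves points by less than $2R$, so $(\pi b)(Je)\simeq\mathrm{id}_M$. For $y$ in the image of $b$, both $y$ and $e(\pi(y))$ are convex combinations of sample points within $(\theta+2)R$ of $y$. Hence $e\pi b\simeq b$ in $S$, and $(Je)(\pi b)\simeq Jb\simeq\mathrm{id}$. ∎

Theorem 1 follows by applying Lemma 4 with $\epsilon=\theta/(1+\theta)$ for part (a), and with $\epsilon=\theta/100$ for part (b).

### 5.3 Creating Spurious Cycles

We now prove Theorem 2. The example is a straight segment with anisotropic Laplace noise. The balls of typical points leave an uncovered channel along the segment, with a flat floor and nearly vertical walls. The ball of a single outlier can touch both the floor and a wall without filling the corner between them.

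**The distribution.** Set
$$\eta=\frac{\zeta}{10},\quad a=2+2\eta,\quad\gamma=\frac{\eta^2}{20},\quad b=a-\gamma,\quad W=\frac{40}{\gamma},\quad\kappa=\frac{\gamma}{10W}.$$
Note that $a<5/2$ and $b/W<\gamma/10$. Write points as $(t,u,v)$, and let $\xi$ have density proportional to $\exp(-|t|-|u|/W-|v|)$.

Let $\Sigma$ be the segment $[-1,1]$ of the $t$-axis. For model (A), let $Z$ be uniform on $\Sigma$, so that $Z+\sigma\xi$ is log-concave. For model (B), let $Z$ be uniform on a smooth closed curve containing $\Sigma$. With $\lambda$ the length of the support of $Z$, define $\sigma$ by
$$n\sigma(\ln k)^3=4W\lambda\,k^{1+b/W}.$$
In both parts of the theorem $k\le n^{1-\zeta}$, so $\sigma\le n^{-\zeta/2}$.

From now on, lengths are measured in units of $\sigma\ln k$. The half-length of $\Sigma$ becomes $T\ge cnk^{-1-\eta}$.

**Poisson sampling.** We let the sample size be Poisson with mean $n$, and show that the conclusions fail with probability $O(n^{-2})$. This suffices, since the size equals $n$ with probability at least $c/\sqrt n$.

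Extend the Poisson process of latent points on $\Sigma$ to the whole $t$-axis, and add independent noise to the new points. The result is a Poisson process $\Pi$ with intensity $k^g$, where
$$g(t,u,v)=1+\frac{b-|u|}{W}-|v|.$$
Let $\mathcal T=\{|t|\le T/2,\ |u|,|v|\le cT\}$ for a small $c$, and let $D=CL$ for a large $C$. With probability $1-O(n^{-2})$:

- **(E1)** The sample coincides with $\Pi$ in $\mathcal T$.
- **(E2)** Every $r_i$ is at most $3D$.
- **(E3)** Every ball of radius $\kappa$ inside $\mathcal T\cap\{g\ge1+\gamma/(2W)\}$ contains more than $k$ sample points.

The exponential tails of the noise give (E1), and show that no sample point is displaced by more than $D$. The expected number of latent points on an arc of unit length is at least $k^{1+c}$. Since $k\ge L$, Chernoff's inequality and a union bound put more than $k$ latent points on every such arc, which gives (E2). The same argument on a grid of small cubes gives (E3).

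Place disjoint slabs $\{|t-t_j|<10D\}$ with $|t_j|\le T/4$. There is room for at least $cnk^{-1-\eta}/L$ of them, and $\Pi$ is independent on different slabs. We describe one slab, taking $t_j=0$.

**Proof of Theorem 2(a).** Let $o=(0,0,a)$, $w=(0,b+W/2,0)$, and $E=\{(0,u,3/4):0\le u\le3\}$. Call the slab *good* if the points of $\Pi$ in it satisfy the following.

1. The ball $B(o,\kappa)$ contains exactly one point, $x_*$.
2. No point outside $B(o,\kappa)$ has both $v>1+\eta/2$ and $|t|\le|u|+|v|+2$.
3. There is a point within $\kappa$ of $w$, and a point within $1/10$ of each point of $E$.
4. Outside $B(o,\kappa)$, fewer than $k$ points lie in the union of $B(o,a-\gamma/4)$, $B(w,W/2-\gamma/8)$, and the $3/5$-neighborhood of $E$.

The expected number of points violating condition 2 is $O(k^{b/W-\eta/2})=o(1)$. Condition 3 holds with probability $1-o(1)$, because $g>0$ at $w$ and on $E$. The set in condition 4 is bounded and at positive distance from
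$$\{g\ge1\}\subset\{|u|\le b,\ |v|\le\gamma/10\},$$
so its expected count is $O(k^{1-c})$. Thus conditions 2–4 hold with probability $1-o(1)$.

Condition 1 is independent of the others and has probability at least $ck^{1-a-2\kappa}\ge ck^{-1-3\eta}$. The expected number of good slabs is therefore at least
$$cnk^{-2-4\eta}/L\ge n^{\zeta}.$$
By Chernoff's inequality, at least $n^{\zeta/2}$ slabs are good with probability $1-O(n^{-2})$. In each of them we find a loop in $U_1$ that is linked with a circle outside $U_1$.

*The loop.* Let $Q$ be the boundary of the rectangle
$$t=0,\qquad 0\le u\le b+\gamma/2,\qquad 1\le v\le a.$$
By condition 4, the $k$-NN ball of $x_*$ contains $B(o,a-\gamma/4-2\kappa)$. Since $b+\gamma/2=a-\gamma/2$, it covers the sides $u=0$ and $v=a$.

The ball of a point within $\kappa$ of $w$ contains $B(w,W/2-\gamma/4)$. It covers the side $u=b+\gamma/2$, because
$$(W/2-\gamma/4)^2-(W/2-\gamma/2)^2=10-3\gamma^2/16>a^2.$$
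The points within $1/10$ of $E$ have radii at least $1/2$, and their balls cover the side $v=1$. Hence $Q\subset U_1$.

*The circle.* Let $\Gamma$ be the circle of radius $\eta$ centered at $(0,b-\gamma,a)$ in the plane $u=b-\gamma$. Take $y\in\Gamma$, and note that its last coordinate is at least $2+\eta$. We check that $\|x-y\|\ge r(x)$ for every sample point $x=(t,u,v)$. By (E2), we may assume that $x$ lies in the slab and in $\mathcal T$.

- Suppose $x=x_*$. By (E3) at the origin, $r(x_*)\le a+2\kappa$. Also $\|y-o\|^2=(a-2\gamma)^2+20\gamma\ge(a+\gamma)^2$. Thus $\|y-x_*\|\ge a+\gamma-\kappa>r(x_*)$.
- Suppose $v\le1+\eta/2$. Let $y_0$ be $y$ with its last coordinate set to zero. The ball $\bar B(x,\|x-y\|)$ has radius at least $1$ and contains $y_0$. It therefore contains a ball of radius $\kappa$ inside $\bar B(y_0,2\kappa)$. On that ball $g\ge1+\gamma/W-4\kappa>1+\gamma/(2W)$, so (E3) gives $r(x)\le\|x-y\|$.
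- Otherwise, condition 2 gives $|t|>|u|+|v|+2$. By (E3) at $(t,0,0)$, we have $r(x)\le|u|+|v|+\kappa<|t|-\eta\le\|x-y\|$.

Hence $\Gamma$ is disjoint from $U_1$.

The loop $Q$ crosses the disc bounded by $\Gamma$ exactly once, transversally, and misses the discs of all other slabs. Linking numbers with the circles are linear functionals on $H_1(U_1)$, and their matrix on the loops is diagonal with entries $\pm1$. The loops are therefore linearly independent. ∎

**Proof of Theorem 2(b).** Let $a'=1+2\theta+2\eta$ and $o=(0,0,a')$. Now call a slab good if $B(o,\kappa)$ contains exactly one point $x_*$, and no other point of $B(o,1)$ has $v>1+\eta/2$. As before, this has probability at least $ck^{-2\theta-3\eta}$. The expected number of good slabs is at least
$$cnk^{-1-2\theta-4\eta}/L\ge cn^{0.6\zeta}/L,$$
so at least $n^{\zeta/2}$ are good with probability $1-O(n^{-2})$.

By (E3), $r(x_*)\le a'+2\kappa$. A neighbor $x$ of $x_*$ in a $\theta$-graph satisfies $\|x-x_*\|\le\theta(r(x_*)+\|x-x_*\|)$, and hence
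$$\|x-x_*\|\le\frac{\theta}{1-\theta}(a'+2\kappa)\le2\theta+\eta.$$
Such a point would lie in $B(o,1)$ and have $v\ge1+\eta-\kappa>1+\eta/2$. So $x_*$ is isolated. ∎

### 5.4 Pruning Spurious Cycles

For small $k$, the balls need not cover the convex hulls of Section 5.1. We instead move each point downhill along a convex function that bounds the radii from below. Where the slope is small, a sample point with a comparable radius is nearby. Where it is large, the point cannot have moved far.

**Lemma 7 (Contraction).** *Assume (3). Suppose that for each $p\in M$ there is a convex 1-Lipschitz function $\rho_p:\mathbb R^d\to[0,\infty)$, with $\rho_p(y)$ jointly continuous in $(p,y)$, such that:*

*(i) $\rho_p(X_i)\le r_i$ for all $X_i\in B(p,40R)$;*

*(ii) $\operatorname{dist}(y,\mathbf X)\le3\rho_p(y)$ for all $y\in B(p,40R)$.*

*Then there is a map $e:M\to U_{13}$ such that $\pi e\simeq\mathrm{id}_M$ and the inclusion $U_{3/2}\to U_{13}$ is homotopic to $e\pi$.*

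*Proof.* For $t\ge0$, define the proximal map
$$P_t(p,y)=\arg\min_z\left\{t\rho_p(z)+\tfrac12\|z-y\|^2\right\}.$$
The minimizer is unique and lies within $t$ of $y$, so it is continuous in $(t,p,y)$. Also $P_0(p,y)=y$.

Let $\|y-p\|\le3R$, $0<t\le80R$ and $z=P_t(p,y)$. By (3) and (i), $\rho_p(p)\le2R$, so $\rho_p(y)\le5R$. The vector $v=(y-z)/t$ is a subgradient of $\rho_p$ at $z$. Hence

$$t\|v\|^2=\|v\|\,\|y-z\|\le\rho_p(y)-\rho_p(z)\le\rho_p(y). \tag{6}$$

It follows that $\rho_p(z)\le5R$ and $\|y-z\|\le20R$. It also follows that $\|v\|\le1/4$ when $t=80R$.

*Small slope.* Suppose $\|v\|\le1/4$. Let $X_j$ be the sample point nearest to $z$, at distance $s$. By (ii), $s\le3\rho_p(z)\le15R$, so $X_j\in B(p,40R)$. By (i) and the subgradient inequality,
$$r_j\ge\rho_p(X_j)\ge\rho_p(z)-s/4\ge s/12.$$
Thus $z\in U_{13}$.

*Large slope.* Suppose $\|v\|>1/4$, and suppose also that $y\in B(X_i,\frac32r_i)$. By (i), $\rho_p(y)\le\frac52r_i$. Then (6) gives $\|y-z\|\le10r_i$, so again $z\in U_{13}$.

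Now take $y\in U_{3/2}$ and $p=\pi(y)$, so that $\|y-p\|\le3R$. First follow $P_t(p,y)$ for $0\le t\le80R$. Then follow $P_{80R}(p,(1-\lambda)y+\lambda p)$ for $0\le\lambda\le1$. The first path stays in $U_{13}$ by the two cases above, and the second by the small-slope case. This homotopy ends at $e(\pi(y))$, where $e(p)=P_{80R}(p,p)$. Since $e$ moves points by at most $20R$, we have $\pi e\simeq\mathrm{id}_M$. ∎

**Proof of Theorem 3.** If two balls of $U_{\theta/2}$ meet, their centers are adjacent in $G_\theta$. In a clique of $G_\theta$, the vertex of smallest radius lies in $\bar B(X_i,\theta r_i)$ for every vertex $X_i$. Therefore
$$\mathcal N_{1/2}\subset\mathrm{Cl}(G_1)\subset\mathcal N_{3/2}\subset\mathcal N_{13}\subset\mathrm{Cl}(G_{26})\subset\mathcal N_{27}.$$

It suffices to show that the conclusion of Lemma 7 holds and that $\pi_*:H_*(U_{1/2})\to H_*(M)$ is onto. Indeed, the map in Algorithm 1 then factors as
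$$H_*(\mathrm{Cl}(G_1))\xrightarrow{\ \pi_*\ }H_*(M)\xrightarrow{\ e_*\ }H_*(\mathrm{Cl}(G_{26})).$$
The first arrow is onto because $\mathcal N_{1/2}\subset\mathrm{Cl}(G_1)$. The second is injective, because passing on to $\mathcal N_{27}$ and applying $\pi_*$ gives the identity. So the image is isomorphic to $H_*(M)$.

*Part (a).* Take $M=\{0\}$, for which surjectivity is trivial. Let $\alpha=k/(2n)$, and let $\rho(y)$ be the least radius at which the ball around $y$ has mass $\alpha$. This function is 1-Lipschitz. It is convex because $\mu$ is convex and
$$(1-t)\bar B(y,s)+t\bar B(y',s')=\bar B\big((1-t)y+ty',\,(1-t)s+ts'\big).$$

If $r_i<\rho(X_i)$, then a ball of mass $\alpha$ around $X_i$ contains $k$ other sample points. By Chernoff's inequality this has probability at most $e^{-k/6}$. So (i) fails with probability at most $ne^{-k/6}$.

For (ii), let $E=\{z:\mathbf X\cap\bar B(z,\rho(z))=\emptyset\}$. Its expected mass is at most $e^{-k/2}$. By Markov's inequality, $\mu(E)<\alpha$ except with probability at most $2ne^{-k/2}$. In that case every ball $\bar B(y,\rho(y))$ contains a point $z\notin E$, and
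$$\operatorname{dist}(y,\mathbf X)\le\rho(y)+\rho(z)\le3\rho(y).$$
Lemma 7 thus applies with probability at least $1-3ne^{-k/6}\ge1-\delta$.

*Part (b) with $\sigma<h/L^2$.* By Lemmas 4 and 5, $\pi$ is a homotopy equivalence on both $U_{1/2}$ and $U_{13}$. The first fact gives surjectivity. For the conclusion of Lemma 7, take $e$ to be a homotopy inverse of $\pi$ on $U_{13}$.

*Part (b) with $\sigma\ge h/L^2$.* Let $\nu_p$ be the measure with density $f_p$. By Lemma 3, $c_1\nu_p\le\mu\le C_1\nu_p$ on $B(p,100R)$ for some constants $c_1,C_1$. Define $\rho_p(y)$ by
$$\nu_p(B(y,\rho_p(y)))=\frac{k}{4C_1n}.$$
The function $f_p(x)$ is positive, jointly continuous in $(p,x)$, and has infinite integral. So $\rho_p(y)$ is well defined and jointly continuous. It is 1-Lipschitz and convex as in part (a), since $\nu_p$ is a log-concave measure.

The first half of (2) gives (i). Consequently $\rho_p(y)\le42R$ for $y\in B(p,40R)$, and
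$$\mu(B(y,\rho_p(y)))\ge\frac{c_1k}{4C_1n}.$$
For $k\ge CL$, the second half of (2) now gives (ii). So Lemma 7 applies.

Finally, let $p\in M$. We have $r(p)\le2R$, and $f_p(p)\ge cF_p$ by Lemma 3. Lemma 2(a) and (2) give $\mu(B(p,r(p)/3))\ge ck/n$, so this ball contains a sample point. By (5), $M\subset U_{1/2}$. Since $\pi$ fixes $M$, the map $\pi_*$ is onto. ∎

## Appendix

### A. Proof of Lemma 3

Since $V$ is convex and $e^{-V}$ is integrable, $V$ grows at least linearly. So for some $q\ge1$,
$$c\|\xi\|-C\le V(\xi)\le C(1+\|\xi\|)^q.$$
Inserting these bounds in the definition of $f_p$ gives $c\sigma^{m-d}\le f_p(p)\le F_p\le C\sigma^{m-d}$.

Let $\|x-p\|\le\sigma L^3$. Up to constant factors, $f(x)$ equals the integral of $\varphi_\sigma(x-z)$ over $z\in M$. We compare this with the same integral over $T_p$.

In both integrals, the points $z$ within $\sigma$ of $p$ contribute at least $c\sigma^{m-d}\exp(-CL^{3q})$. Put $\Lambda=L^{3q+1}$. If $\|z-p\|>\sigma\Lambda$, then $\|x-z\|\ge\|z-p\|/2$, and so
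$$\varphi_\sigma(x-z)\le C\sigma^{-d}e^{-c\|z-p\|/\sigma}.$$
Both $M$ and $T_p$ have volume at most $Cs^m$ in $B(p,s)$. Summing over shells, these distant points contribute at most $C\sigma^{m-d}e^{-c\Lambda}$. For large $n$, this is less than half of either integral.

By compactness, $M$ is a graph $z\mapsto z+w(z)$ over $T_p$ in a neighborhood of $p$ of uniform size, with $\|w(z)\|\le C\|z-p\|^2$ and Jacobian between $1$ and $2$. The graph over the disc $\Delta=T_p\cap\bar B(p,\sigma\Lambda)$ contains $M\cap\bar B(p,\sigma\Lambda)$. It therefore remains to compare
$$\int_\Delta\varphi_\sigma(x-z-w(z))\,dz\qquad\text{with}\qquad\int_\Delta\varphi_\sigma(x-z)\,dz.$$

The arguments of $V$ in these integrands differ by at most $C\sigma\Lambda^2$, and both lie in $B(0,3\Lambda)$. Since $V$ is convex and $|V|\le C\Lambda^q$ on $B(0,4\Lambda)$, it is $C\Lambda^{q-1}$-Lipschitz on $B(0,3\Lambda)$. The two values of $V$ thus differ by at most $C\sigma\Lambda^{q+1}$, which is at most $1$ by (1). The integrands agree up to a constant factor, and the lemma follows. ∎
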